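# A Short Proof of the Error Bound for Semiparametric Information State Embedding

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the main guarantee for Semiparametric Information State Embedding (SISE), due to Bhatt, Mao, Koppel and Başar. It bounds the total variation error of a learned information state by $\sqrt{\mathtt R^*}+O(N^{-g})$ with high probability, where $\mathtt R^*$ is the minimum risk and $N$ is the sample size. The original argument rests on a kernel density estimation rate, a Rademacher risk bound and Dudley's theorem. We give a proof that uses only $\log x\le x-1$ and Pinsker's inequality. It yields the bound $\sqrt{\mathtt R^*}$ for every data set, with no remainder and no smoothness assumptions. The original argument tacitly requires a conditional entropy to be nonnegative. We make this condition explicit and show that the theorem is false without it. We also bound the error at individual histories, and show that the constant in the average bound is optimal.**

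## I. Introduction

In a Partially Observed Markov Decision Process (POMDP), an agent sees observations $o_t\in\mathscr O\subseteq\mathbb R^{\mathrm d}$, applies controls $u_t$, and collects rewards $r_t$. Good decisions may depend on the whole history $h_t=\{o_k,u_{k-1},r_{k-1}\}_{k\le t}$. An *Approximate Information State* (AIS) is a summary $\mathscr I_t$ of $h_t$ that predicts rewards and observations nearly as well as $h_t$ does [2].

Bhatt, Mao, Koppel and Başar [1] learn such a summary by alternating kernel density estimation with the fitting of an Echo State Network (ESN). Their analysis culminates in [1, Theorem 4], the only one of their theorems whose proof is written out. Under regularity conditions, it asserts that with probability at least $1-\gamma$ the fitted parameter $\delta^*$ satisfies

$$d_{TV}\big(f(o|\mathscr I(\delta^*),u),\,f(o|h,u)\big)\le\sqrt{\mathtt R^*(\mathbb L)}+O(N^{-g}).\tag{1}$$

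Here $\mathtt R^*(\mathbb L)$ is the minimum risk in the loss class $\mathbb L$. The exponent $g>0$ depends on the smoothness of $f$ and on the state and action dimensions.

The argument in [1], which is the only earlier one we know, inserts the kernel estimate between the two densities in (1). One resulting term is bounded by a rate adapted from Bott and Kohler [3]. The other is bounded through Pinsker's inequality by the risk of $\delta^*$. That risk is then compared with $\mathtt R^*(\mathbb L)$ using Rademacher averages and Dudley's theorem.

The link between logarithmic loss and representation error is well known, and we borrow it. Pinsker's inequality is applied to AIS losses in [1], [2]. Foggo et al. [4] bound average total variation by cross-entropy when the conditional entropy vanishes. The least cross-entropy attainable from a representation is its conditional entropy; see, for example, [5, Lemma 3]. Recent work bounds the information that a representation discards by its excess logarithmic loss [6, Proposition 4], [7, Theorem G.2].

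These results control a representation through *its own* risk. To reach the *minimum* risk in (1), they would still need a generalization bound. We observe that, under the assumptions of [1], an elementary entropy estimate does this job.

**Main Contributions.**

1) We prove (1) without its remainder or failure probability (Theorem 1). The proof, in Sec. VII, takes three short steps and uses no result of [1].
2) We obtain the same bound at each history whose predictive density is at most one (Theorem 2).
3) We show that (1) fails as printed unless the entropy condition implicit in its original proof is imposed, and that our constant is optimal (Proposition 1).

## II. Approximate Information States

In this section, we recall the parts of the setting of [1] that enter (1). Let $(h,u,o,r)$ be a sample from the data distribution, consisting of a history, an action, and the ensuing observation and reward. The symbol $\mathbb E$ denotes expectation over this sample, and logarithms are natural.

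### A. Echo State Networks

An ESN with parameter $\delta=(\beta,W^x,W^y)\in\Delta$ and activation $f_x$ updates its state by

$$\mathscr I_t=(1-\beta)\mathscr I_{t-1}+\beta f_x\big(W^x\mathscr I_{t-1}+W^y(o_t,u_{t-1},r_{t-1})^{\top}\big).$$

We use only the fact that the state $\mathscr I(\delta)$ is a measurable function of $h$. A random initial state is counted as part of $h$. Write

$$p=f(\cdot\,|h,u),\qquad q_\delta=f(\cdot\,|\mathscr I(\delta),u)$$

for the two conditional densities of $o$. The following is Assumption 1 of [1].

**Assumption 1.** There are constants $\xi_o,\xi_r>0$ such that, for each $\delta\in\Delta$, almost surely

$$\xi_o\le f(o|\mathscr I(\delta),u)\le1,\qquad \xi_r\le f(r|\mathscr I(\delta),u)\le1$$

throughout the observation and reward spaces, respectively.

Integrating the first bound shows that the volume $V$ of $\mathscr O$ satisfies $1\le V\le1/\xi_o$.

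### B. Conditional Predictive Density Estimation

A parameter $\delta$ and conditional density estimates $\hat f$ determine the losses

$$\mathscr L_o=-\frac{\log\hat f(o|\mathscr I(\delta),u)}{\xi_o},\qquad \mathscr L_r=-\frac{\log\hat f(r|\mathscr I(\delta),u)}{\xi_r},\qquad \mathscr L=\frac{\mathscr L_o+\mathscr L_r}{2}.\tag{2}$$

Their sample averages are the objectives [1, (9)–(11)]. SISE uses kernel estimates. We allow any measurable $\hat f\ge0$ of mass at most one on the relevant space, so a kernel estimate may spill over the boundary.

**Definition 1** (Minimum Risk)**.** *For a nonempty class $\mathbb L$ of losses of the form (2), let $\mathtt R^*(\mathbb L)=\inf_{\mathscr L\in\mathbb L}\mathbb E\,\mathscr L$.*

As in the risk bound [1, (30)], each loss is held fixed when the expectation is taken.

## III. Error Analysis

In this section, we state the bounds. We first average the distance over the conditioning variables, as is done in [1, (19), (36)], and then treat individual histories. Let

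$$H=-\mathbb E\log f(o|h,u)$$

be the conditional entropy of the observation given the history and action. It is well defined in $[-\infty,\infty)$, because $-x\log x\le1$ and $V<\infty$.

**Theorem 1.** *Suppose Assumption 1 holds. For every $\delta\in\Delta$,*

$$\mathbb E\,d_{TV}(p,q_\delta)^2\le\mathtt R^*(\mathbb L)-\tfrac12H.\tag{3}$$

*In particular, if $H\ge0$, then for every $N$ and every training set, the output $\delta^*$ of SISE satisfies*

$$\mathbb E\,d_{TV}\big(f(\cdot|\mathscr I(\delta^*),u),\,f(\cdot|h,u)\big)\le\sqrt{\mathtt R^*(\mathbb L)}.\tag{4}$$

Theorem 1 gives (1) for all $g$ and $\gamma$ at once. It needs neither the regularity conditions [1, Assumptions 3–5], nor independent training samples, nor convergence of the alternating minimization.

**Remark**: *The condition $H\ge0$ is absent from the statement of [1, Theorem 4], but the proof there uses it. Between its equations (33) and (34), a Kullback–Leibler divergence is replaced by a logarithmic loss. The exact relation is*

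$$\mathbb E\,D_{KL}(p,\hat f)=\xi_o\,\mathbb E\mathscr L_o-H,$$

*so the loss dominates the divergence precisely when $H\ge0$. This holds, for instance, if the upper bound of Assumption 1 also applies to $f(o|h,u)$. Proposition 1(a) shows that the condition cannot be omitted.*

For individual histories we also use the stipulation in [1, Sec. II-B] that the losses take values in $[0,1]$.

**Theorem 2.** *Suppose Assumption 1 holds, and $\mathscr L_o\le1$ almost surely for each loss in $\mathbb L$. Then any probability densities $p,q$ on $\mathscr O$ with $p\le1$ and $\xi_o\le q\le1$ satisfy*

$$d_{TV}(p,q)\le\sqrt{\mathtt R^*(\mathbb L)}.\tag{5}$$

Taking $q=q_{\delta^*}$ gives (1), without remainder, at every history and action where these density bounds hold. Proposition 1(c) shows that nonnegative entropy cannot replace $p\le1$ here. Exchanging $o$ and $r$ gives the versions of both theorems for rewards.

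## IV. Examples

In this section, we test the hypotheses and the constant on one family of POMDPs.

**Task Description.** Fix $0<\varepsilon<1$, $V\ge1$ and $0\le\mu\le\min\{\varepsilon,V-1\}$. Let $\mathscr O=[0,V/2]\cup[V,3V/2]$, and let $s(o)$ equal $+1$ on the first interval and $-1$ on the second. All actions and rewards are independent and uniform on $[0,1]$.

Set $z_t=\varepsilon$ if $r_{t-2}\le(1+\mu/\varepsilon)/2$, and $z_t=-\varepsilon$ otherwise, so that $\mathbb Ez_t=\mu$. The observations $o_0,o_1,o_2$ are drawn independently and uniformly. For $t\ge2$, the density of $o_{t+1}$ given the past is

$$p(o)=\frac{1+z_t\,s(o)}{V}.$$

This is a POMDP whose hidden state stores the most recent rewards. Samples are taken at times $t\ge2$.

**Parameter Selection.** Use a scalar sigmoid ESN with $\beta=1$, $W^x=0$, and $W^y$ in any nonempty compact set. In the estimates [1, (4)–(5)], use the kernel $\mathbf 1_{[-2,2]}$, the bandwidth $b_o=V$, and all other bandwidths equal to one. Put $\xi_o=(1-\mu)/V$, $\xi_r=1$, and

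$$\kappa=\tfrac12\big[(1+\varepsilon)\log(1+\varepsilon)+(1-\varepsilon)\log(1-\varepsilon)\big]=\tfrac12\varepsilon^2+O(\varepsilon^4).$$

**Proposition 1.** *For small $\varepsilon$, each case below satisfies Assumption 1, satisfies the regularity conditions of [1] on $\mathscr O$, and has losses in $[0,1]$. The conclusions hold for all $N$ and $\delta$.*

*(a) If $V=1$ and $\mu=0$, then $H=-\kappa$, $\mathtt R^*(\mathbb L)=0$, and $d_{TV}(p,q_\delta)=\varepsilon/2$ at every history. Thus (1) can fail when $H$ is negative and arbitrarily close to zero.*

*(b) If $V=e^\kappa$ and $\mu=0$, then $H=0$, and the ratio of the two sides of (4) tends to one as $\varepsilon\to0$.*

*(c) If $V=e^\kappa$ and $\mu=V-1$, then $p$ has zero entropy at every history, but $d_{TV}(p,q_\delta)>\sqrt{\mathtt R^*(\mathbb L)}$ with positive probability.*

## V. Conclusion

We gave an elementary proof of the SISE error bound, removed its remainder, and identified the entropy condition it requires. The proof also shows a limitation of the bound. It holds for every network parameter, trained or not, because the factor $1/\xi_o$ in the loss makes the minimum risk large enough to cover every admissible state. A guarantee that reflects the benefit of training should instead involve an excess risk such as $\xi_o\mathbb E\mathscr L_o-H$, as in [6], [7]. We have not addressed the separate statements in [1] on density estimation, alternating minimization and actor-critic convergence.

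---

SUPPLEMENTARY MATERIAL

## VI. Definitions

**Definition 2** (Divergences)**.** *For probability densities $p,q$ on $\mathscr O$,*

$$d_{TV}(p,q)=\tfrac12\int|p-q|=\int(p-q)_+,\qquad D_{KL}(p,q)=\int p\log\frac pq.$$

The only outside result we use is Pinsker's inequality, $2\,d_{TV}(p,q)^2\le D_{KL}(p,q)$ [8, Lemma 2.5].

## VII. Proofs of Main Results

*Theorem 1.* Let $H_\delta=-\mathbb E\log q_\delta(o)=-\mathbb E\int_{\mathscr O}q_\delta\log q_\delta$.

*Step 1: all states have comparable entropy.* Applying $\log x\le x-1$ to $q$ and to $1/q$ gives $\xi_o(1-q)\le-q\log q\le1-q$ for $q\in[\xi_o,1]$. Since $\int_{\mathscr O}(1-q_\delta)=V-1$,

$$\xi_o(V-1)\le H_\delta\le V-1\qquad\text{for every }\delta\in\Delta.\tag{6}$$

*Step 2: the minimum risk.* Take any loss in $\mathbb L$, with parameter $\delta'$ and observation estimate $\hat f$. The usual proof of Gibbs' inequality gives

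$$H_{\delta'}-\xi_o\mathbb E\mathscr L_o=\mathbb E\log\frac{\hat f(o)}{q_{\delta'}(o)}\le\mathbb E\frac{\hat f(o)}{q_{\delta'}(o)}-1=\mathbb E\int_{\mathscr O}\hat f-1\le0.$$

By (6), $\mathbb E\mathscr L_o\ge V-1\ge0$. The same argument for rewards gives $\mathbb E\mathscr L_r\ge0$. Hence

$$V-1\le2\,\mathtt R^*(\mathbb L).\tag{7}$$

*Step 3: the error.* For any $\delta$, Pinsker's inequality, (6) and (7) give

$$2\,\mathbb E\,d_{TV}(p,q_\delta)^2\le\mathbb E\log\frac{p(o)}{q_\delta(o)}=H_\delta-H\le V-1-H\le2\,\mathtt R^*(\mathbb L)-H.$$

This is (3). It holds for all $\delta$, so it holds for whichever $\delta^*$ the data select. Finally, (4) follows from $(\mathbb EX)^2\le\mathbb EX^2$. □

*Theorem 2.* Write $\xi=\xi_o$. The density bounds give $(p-q)_+\le1-q$. They also give $q\ge\xi p$, so $(p-q)_+\le(1-\xi)p$. Integrating these two inequalities and multiplying,

$$d_{TV}(p,q)^2\le(V-1)(1-\xi).\tag{8}$$

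Take any loss in $\mathbb L$, with parameter $\delta'$. Since $\mathscr L_o\le1$ and $q_{\delta'}>0$, almost surely $\hat f\ge e^{-\xi}$ almost everywhere on $\mathscr O$. Using $-\log x\ge1-x$ and then $\int\hat f\le1$,

$$\xi\,\mathbb E\mathscr L_o\ge1-\mathbb E\int q_{\delta'}\hat f\ge\mathbb E\int(1-q_{\delta'})\hat f\ge e^{-\xi}(V-1).$$

As $\mathbb E\mathscr L_r\ge0$, we obtain $V-1\le2\xi e^{\xi}\,\mathtt R^*(\mathbb L)$. By (8), it remains to check that $2\xi(1-\xi)e^\xi\le1$. Multiply the inequalities $x\le e^{x-1}$ at $x=2\xi$ and $x=3(1-\xi)$. This gives $6\xi(1-\xi)\le e^{1-\xi}$, so $2\xi(1-\xi)e^\xi\le e/3<1$. □

*Proposition 1.* The state $\mathscr I_t$ is a function of $(o_t,u_{t-1},r_{t-1})$, so $(\mathscr I_t,u_t)$ is independent of $r_{t-2}$. Therefore $q_\delta=(1+\mu s)/V\in[\xi_o,1]$ for every $\delta$, and the conditional reward density equals one.

Neither density depends on the state or action, and both are Lipschitz on their domains. The observation is scalar, and the kernel is bounded with compact support. Thus Assumption 1 and [1, Assumptions 3–5] hold.

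Every kernel evaluation in [1, (4)–(5)] equals one. For every data set, the estimates are therefore the uniform densities on $\mathscr O$ and $[0,1]$. It follows that $\mathscr L_r=0$ and $\mathscr L_o=\xi_o^{-1}\log V$, which lies in $[0,1]$ for small $\varepsilon$ in all three cases. Direct integration gives

$$\mathtt R^*(\mathbb L)=\frac{V\log V}{2(1-\mu)},\qquad-\int p\log p=\log V-\kappa,\qquad d_{TV}(p,q_\delta)=\frac{|z_t-\mu|}{2}.$$

Part (a) follows by substitution. In (b) and (c), the entropy is zero and $\sqrt{\mathtt R^*(\mathbb L)}=\varepsilon/2+O(\varepsilon^3)$. In (b), the distance is always $\varepsilon/2$. In (c), it is $\varepsilon/2+\varepsilon^2/4+O(\varepsilon^4)$ on the event $z_t=-\varepsilon$, whose probability tends to $1/2$. □
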